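# ON THE RECOVERY OF MILD SOLUTIONS BY SMOOTHING FOR PARABOLIC PDEs WITH NONSMOOTH INTERACTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $u_t=\Delta u+f(u)$, where $f$ is continuous, vanishes at zero and obeys a one-sided growth bound. Every mild solution is a limit of neural networks with vanishing error functional. We show that it need not be a limit of classical solutions with smoothed $f$ and perturbed initial data. On an interval, such classical solutions reach every state of every mild solution if and only if differences of mild solutions obey Sturm's oscillation theorem. If, on an interval, $f$ is a locally Lipschitz perturbation of $as_+^\alpha-bs_-^\alpha$ with $0<\alpha<1$ and $ab\ne0$, then all mild solutions are recovered as whole trajectories if and only if $ab>0$.

**2020 Mathematics Subject Classification.** 35K58, 35A02, 35A35, 35B05.

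**Key words and phrases.** Semilinear parabolic equation, mild solutions, nonuniqueness, smoothing, zero number, Deep Galerkin Method.

## 1 Introduction

The Deep Galerkin Method [19] approximates a solution of a PDE by a neural network with small residual. Kapustyan, Korol, Nesterenko and Skrynyk [12] constructed such networks for semilinear heat equations with a merely continuous interaction function $f$, for which mild solutions may be nonunique. They smooth $f$ and the initial datum, solve the resulting classical problem, and approximate its solution by a network. This raises a question: *can every mild solution be obtained in this way?* A smoothed problem is autonomous and invariant under translations, so small forcing terms are not available to steer its solution.

Nonuniqueness for such equations goes back to [9]; see also [13]. Nonnegative solutions of $u_t=\Delta u+u^\alpha$ were studied in [1], and sign-changing solutions with zero initial datum were found in [16]. Maximal and minimal solutions are known to be limits for suitably chosen Lipschitz approximations of $f$ [15]. The convergence theorems for networks in [8, 12] show, under their respective assumptions, that limits of approximations are solutions. We know of no earlier work on whether smoothing reaches all solutions.

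We show that the answer is negative in every dimension. In dimension one we find the exact obstruction to reaching all states, and prove that it does not depend on the chosen smoothing. We then settle the question for power singularities of $f$ at zero. For example, on an interval every smoothing recovers all mild solutions for $f(s)=|s|^{\alpha-1}s$, whereas for $f(s)=|s|^\alpha$ some mild solution is missed by all smoothings.

Several tools are borrowed. The family of step functions below comes from the proof of the Hobby–Rice theorem in [17]. Zero numbers were combined with degree arguments in [6], for a different purpose. Our barrier is of the dead-core type [4]. Our study of multiple zeros uses the weighted energy of [10] and a frequency function as in [18]. The closest results to that part are the unique continuation theorems for sublinear parabolic equations [3, 5] and the analysis of elliptic nodal sets in [20].

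## 2 Statement of the problem

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, $Q_T=(0,T)\times\Omega$, and $X=C_0(\Omega)$ with the norm $\|\cdot\|_\infty$. The problem under study is

$$u_t=\Delta u+f(u)\ \text{ in }Q_T,\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0. \tag{2.1}$$

Throughout the paper, as in [12],

$$f\in C(\mathbb R),\qquad f(0)=0,\qquad f(s)s\le C_1s^2+C_2. \tag{2.2}$$

Let $S(t)$ be the Dirichlet heat semigroup. A *mild solution* is a bounded function $u\in C([0,T];L^2(\Omega))$ such that

$$u(t)=S(t)u_0+\int_0^tS(t-\tau)f(u(\tau))\,d\tau .$$

Unless stated otherwise, $u_0\in X$, and then $u\in C([0,T];X)$. Such a solution exists for all $u_0\in X$ and $T>0$ [12, Theorem 3.1]. Hence every mild solution can be continued to all $t\ge0$, which we do when convenient.

Fix a smooth, bounded, nonconstant activation $\sigma$, and let $W$ be the linear span of the functions $\sigma(\theta_0t+\theta\cdot x+c)$. The error functional of [12] is

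$$J(v)=\|v_t-\Delta v-f(v)\|^2_{L^2(Q_T)}+\|v\|^2_{L^2((0,T)\times\partial\Omega)}+\|v(0)-u_0\|^2_{L^2(\Omega)} .$$

A *smoothing* of $f$ is a sequence $f_n\in C^\infty(\mathbb R)$ with $\sup_{\mathbb R}|f_n-f|\to0$. We do not require $f_n(0)=0$. Let $U_n(t)\varphi$ be the unique solution of (2.1) with $f_n$ in place of $f$ and with datum $\varphi\in L^\infty(\Omega)$.

Let $u$ be a mild solution. A smoothing *reaches the state* $u(t)$ if there are $\varphi_n\in C_0^\infty(\Omega)$ such that

$$\varphi_n\to u(0)\quad\text{and}\quad U_n(t)\varphi_n\to u(t)\quad\text{in }X .$$

It *recovers* $u$ if the $\varphi_n$ can be chosen so that $U_n(\cdot)\varphi_n\to u$ in $C([0,T];X)$.

We use the following standard consequences of (2.2), the maximum principle and linear parabolic estimates.

- For data bounded in $L^\infty$, all solutions with $f$ or $f_n$ are uniformly bounded on $Q_T$ and satisfy
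$$\|u(t)-S(t)u(0)\|_\infty\le Ct,\qquad \|u(t)-S(t)u(0)\|_{C^1(\overline\Omega)}\le C\sqrt t. \tag{2.3}$$
- If $\varphi_n$ is bounded in $L^\infty$ and tends to $\varphi$ in $L^2$, then a subsequence of $U_n(\cdot)\varphi_n$ converges to a mild solution with datum $\varphi$, in $C([\delta,T];C^1(\overline\Omega))$ for each $\delta>0$. If $\varphi_n\to\varphi$ in $X$, the convergence is also uniform on $\overline{Q}_T$.
- For fixed $n$ and $t>0$, the map $U_n(t)$ is continuous from $L^2$ to $X$ on bounded subsets of $L^\infty$.

For $d=1$ we take $\Omega=(0,\pi)$. A *pattern* of a function $\varphi$ is an alternating sequence of nonzero signs $(\operatorname{sgn}\varphi(x_1),\dots,\operatorname{sgn}\varphi(x_k))$ with $0<x_1<\dots<x_k<\pi$. We write $\varphi\preceq\psi$ if every pattern of $\varphi$ is a pattern of $\psi$. This relation is preserved under pointwise limits in $\varphi$.

A function $\varphi\in X\cap C^1[0,\pi]$ is *regular* if $|\varphi|+|\varphi'|>0$ on $[0,\pi]$. All functions of $X$ that are $C^1$-close to a regular one are regular and have the same patterns. We say that $f$ has the *Sturm property* if, for any two mild solutions $u,v$,

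$$v(0)-u(0)\ \text{is regular}\quad\Longrightarrow\quad v(t)-u(t)\preceq v(0)-u(0)\quad\text{for all }t\in[0,T]. \tag{2.4}$$

Our model class consists of the functions satisfying (2.2) that have the form

$$f(s)=g(s)+h(s),\qquad g(s)=as_+^\alpha-bs_-^\alpha,\qquad 0<\alpha<1, \tag{2.5}$$

where $s_\pm=\max\{\pm s,0\}$ and $h$ is locally Lipschitz. We put $\beta=1/(1-\alpha)$.

We prove three things.

1. In every dimension, networks with $J\to0$ approximate all mild solutions. If $f(s)\ge c_0|s|^\alpha$ near zero, with $c_0>0$ and $0<\alpha<1$, then some mild solution has a state that no smoothing reaches (Theorems 3.1 and 3.2).
2. For $d=1$, a smoothing reaches all states of all mild solutions if and only if $f$ has the Sturm property (Theorem 3.4).
3. For $d=1$ and $f$ of the form (2.5) with $ab\ne0$, a smoothing recovers all mild solutions if and only if $ab>0$ (Theorem 3.7).

## 3 Main results

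We begin with the elementary observation that the functional $J$ misses no solution.

**Theorem 3.1.** *For every mild solution $u$ there are $v_j\in W$ such that $J(v_j)\to0$ and $v_j\to u$ uniformly on $\overline Q_T$.*

*Proof.* Choose $k_j\in C_0^\infty(Q_T)$ and $\varphi_j\in C_0^\infty(\Omega)$ with $k_j\to f(u)$ in $L^{d+2}(Q_T)$ and $\varphi_j\to u_0$ in $X$. The solution $y_j$ of the linear Dirichlet problem with source $k_j$ and datum $\varphi_j$ belongs to $C^\infty(\overline Q_T)$. It tends to $u$ uniformly, so $J(y_j)\to0$. It remains to use the density of $W$ in $C^2(\overline Q_T)$ [11]. $\square$

Smoothing is more restrictive.

**Theorem 3.2.** *Let $d\ge1$, and suppose that $f(s)\ge c_0|s|^\alpha$ for $|s|\le s_0$, where $c_0,s_0>0$ and $0<\alpha<1$. Then there are a mild solution $u$ with $u_0\in C_0^\infty(\Omega)$, a time $t\in(0,T]$ and $\gamma>0$ such that*

$$\liminf_{n\to\infty}\|U_n(t)\varphi_n-u(t)\|_\infty\ge\gamma$$

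*for every smoothing and every sequence $\varphi_n\to u_0$ in $X$.*

*Proof.* Write $B_r$ for the ball of radius $r$ centred at $0$. After a translation, we can choose $\rho\le1$ and $e\in\mathbb R^d$ so that $B_{3\rho}$ and $B_{3\rho}+e$ have disjoint closures contained in $\Omega$. Let $\zeta$ be the first Dirichlet eigenfunction of $B_\rho$, normalized by $\zeta(0)=\max\zeta=1$ and extended by zero. For $0<\tau\le1$, define on $[0,2\tau]\times\overline B_{2\rho}$

$$\underline u=k(A_1-A_2-A_3),\qquad A_1=(t-\tau)_+^\beta\zeta(x),\quad A_2=(\tau-t)_+^\beta,\quad A_3=(|x|-\rho)_+^{2\beta}.$$

Since $\beta-1=\alpha\beta$, we have $(\partial_t-\Delta)A_1\le CA_1^\alpha$ and $-(\partial_t-\Delta)A_i\le CA_i^\alpha$ for $i=2,3$, in the sense of distributions. Also $A_1(A_2+A_3)=0$. Hence, for a small $k>0$ independent of $\tau$,

$$\underline u_t-\Delta\underline u\le Ck^{1-\alpha}|\underline u|^\alpha\le f(\underline u),\qquad|\underline u|\le1 .$$

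Take $\phi,\chi\in C_0^\infty(\Omega)$ with values in $[0,1]$, both vanishing on $B_{3\rho}+e$, such that

$$\phi=0\ \text{ on }B_{2\rho},\qquad \phi=1\ \text{ on }\partial B_{3\rho},\qquad \chi=1\ \text{ on }B_{3\rho}.$$

Put $u_0=-\phi-k\tau^\beta\chi$ and $M=1+\max_{|s|\le2}|f(s)|$. Fix $\tau\le T/2$ so small that

$$\|S(t)u_0+\phi\|_\infty+Mt<\eta:=\min\{1/4,\,k\rho^{2\beta}\},\qquad 0\le t\le2\tau. \tag{3.1}$$

Let $\hat f$ equal $f$ on $[-2,2]$ and be continued by constants. By Schauder's fixed point theorem, there is a solution $u$ on $[0,2\tau]$ of the problem with datum $u_0$ and right-hand side

$$\hat f(\max\{u,\underline u\})\ \text{ in }B_{2\rho},\qquad \hat f(u)\ \text{ in }B_{3\rho}\setminus B_{2\rho},\qquad \hat f(\min\{u,0\})\ \text{ in }\Omega\setminus B_{3\rho}.$$

By (3.1), $|u+\phi|<\eta$. Thus $u\ge\underline u$ on the parabolic boundary of $(0,2\tau)\times B_{2\rho}$. The function $\underline u-u$ is subcaloric where it is positive, so $u\ge\underline u$ in this cylinder. In the same way, $u\le0$ outside $B_{3\rho}$. Therefore the right-hand side equals $f(u)$ everywhere. After continuation to $[0,T]$, $u$ is a mild solution with

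$$u(2\tau,0)\ge k\tau^\beta,\qquad u(2\tau,e)\le0 .$$

Now let $u^n=U_n(\cdot)\varphi_n$ with $\varphi_n\to u_0$. For large $n$ we have $|f_n|\le M$ on $[-2,2]$, so (3.1) and a continuity argument give $|u^n+\phi|<\eta$ for $t\le2\tau$. Consequently, for large $n$,

$$u^n(t,x)<u^n(t,x+e)$$

on the parabolic boundary of $(0,2\tau)\times B_{3\rho}$. Both sides solve the same equation with a smooth nonlinearity. By comparison, $u^n(2\tau,0)\le u^n(2\tau,e)$. The assertion follows with $t=2\tau$ and $\gamma=k\tau^\beta/2$. $\square$

From now on $d=1$. Functions vanishing at $0$ and $\pi$ are identified with their odd $2\pi$-periodic extensions. We need the linear Sturm theory.

**Theorem 3.3** ([2, 7, 14]). *Let $w\in C([t_1,t_2]\times\mathbb R)$ be odd and $2\pi$-periodic in $x$. Suppose that $w$ is of class $C^{1,2}$ for $t>t_1$ and that $|w_t-w_{xx}|\le C(|w|+|w_x|)$. Then:*

(i) *$w(t_2)\preceq w(t_1)$;*

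(ii) *unless $w\equiv0$, the function $w(t)$ has finitely many zeros in $[0,\pi]$ for each $t\in(t_1,t_2)$.*

Part (i) holds because, by the maximum principle, each nodal domain in the rectangle meets $t=t_1$, and paths in nodal domains of opposite sign cannot cross. Part (ii), in this generality, follows from the local asymptotics by caloric polynomials proved in [7].

The next theorem is the general criterion. It assumes nothing on $f$ beyond (2.2).

**Theorem 3.4.** *For $d=1$ the following statements are equivalent:*

(a) *$f$ has the Sturm property;*

(b) *every smoothing reaches the state $u(t)$ for every mild solution $u$ and every $t\in(0,T]$;*

(c) *some smoothing does so.*

*If they hold, and any two mild solutions that agree at time $T$ coincide on $[0,T]$, then every smoothing recovers every mild solution.*

*Proof.* Smoothings exist [12, Theorem 3.3], so (b) implies (c).

Assume (c). Let $w_0=v(0)-u(0)$ be regular, and let $\varphi_n$, $\psi_n$ be data reaching $u(t)$, $v(t)$. Put $w^n=U_n(\cdot)\psi_n-U_n(\cdot)\varphi_n$. By (2.3),

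$$\limsup_{n\to\infty}\|w^n(\delta)-w_0\|_{C^1}\le\|S(\delta)w_0-w_0\|_{C^1}+C\sqrt\delta .$$

So for a small $\delta<t$ and large $n$, the function $w^n(\delta)$ has the patterns of $w_0$. Theorem 3.3(i) gives $w^n(t)\preceq w_0$, and (2.4) follows in the limit.

Now assume (a). Fix a smoothing, a mild solution $u$, a time $t\in(0,T]$ and $\varepsilon\in(0,1)$.

*Step 1. A family of initial data.* The functions $U_n(t)\varphi-u(t)$ with $\|\varphi-u_0\|_\infty\le1$ lie in a compact set $\mathcal K\subset X$. Define the moments

$$m_j(w)=\int_0^\pi w(x)x^{j-1}dx .$$

By compactness and the Weierstrass theorem, there is $K$ such that

$$w\in\mathcal K,\quad m_1(w)=\dots=m_K(w)=0\quad\Longrightarrow\quad\|w\|_\infty<\varepsilon. \tag{3.2}$$

For $k\le K$ let $D_k=\{\xi\in\mathbb R^k:\sum|\xi_j|\le1\}$, regarded as a subset of $D_K$ by appending zeros. Given $\xi\in D_K$, lay out consecutive intervals of lengths $\pi|\xi_1|,\dots,\pi|\xi_K|$, starting at $0$. Let $c_\xi$ equal $\operatorname{sgn}\xi_j$ on the $j$-th interval and $0$ on the rest of $\Omega$. The map $\xi\mapsto c_\xi$ is continuous into $L^2$. Hence

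$$w^n_\xi=U_n(t)(u_0+\varepsilon c_\xi)-u(t)\in\mathcal K$$

depends continuously on $\xi$. We claim that

$$\min_{\xi\in D_K}\|w_\xi^n\|_\infty<\varepsilon\quad\text{for all large }n. \tag{3.3}$$

Suppose not, and pass to a subsequence along which $\|w^n_\xi\|_\infty\ge\varepsilon$ for all $\xi\in D_K$.

*Step 2. Limits on the boundary.* Let $\xi_n\to\xi$ with $\sum|\xi_j|=1$, and let $w^n_{\xi_n}\to w$ in $X$. We show that $w\preceq c_\xi$.

We have $w=v(t)-u(t)$ for a mild solution $v$ with datum $u_0+\varepsilon c_\xi$. By (2.3),

$$v(\delta)-u(\delta)=\varepsilon S(\delta)c_\xi+O(\sqrt\delta)\quad\text{in }C^1 .$$

The extended function $c_\xi$ takes the values $\pm1$ and has finitely many jumps $x_i$ in $[0,\pi]$, including both endpoints. Near each of them, $S(\delta)c_\xi$ differs from $\pm\operatorname{erf}\big((x-x_i)/2\sqrt\delta\big)$ by a term that is exponentially small in $C^1$. Thus $|\partial_xS(\delta)c_\xi|\ge c/\sqrt\delta$ for $|x-x_i|\le\sqrt\delta$, and $c_\xi\, S(\delta)c_\xi\ge1/4$ outside these intervals.

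For small $\delta$, therefore, $v(\delta)-u(\delta)$ is regular and has the patterns of $c_\xi$. Applying (2.4) from time $\delta$ gives $w\preceq c_\xi$.

*Step 3. A sign condition.* For large $n$, every $k\le K$ and every $\xi\in\partial D_k$,

$$m_j(w^n_\xi)=0\ \text{ for all }j<k\quad\Longrightarrow\quad\xi_k\,m_k(w^n_\xi)>0. \tag{3.4}$$

Otherwise, compactness and Step 2 give $k$, $\xi\in\partial D_k$ and $w\neq0$ such that

$$w\preceq c_\xi,\qquad m_j(w)=0\ \ (j<k),\qquad \xi_km_k(w)\le0 .$$

Let the longest pattern of $w$ have length $l\le k$ and last sign $\varsigma$. There is a monic polynomial $P$ of degree $l-1$ with $\varsigma Pw\ge0$, and so $\varsigma\int Pw\,dx>0$. The moment conditions force $l=k$ and $\int Pw\,dx=m_k(w)$.

Since $c_\xi$ also has this pattern of length $k$, the numbers $\xi_1,\dots,\xi_k$ are nonzero and $\operatorname{sgn}\xi_k=\varsigma$. Hence $\xi_km_k(w)>0$, a contradiction.

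*Step 4. The degree.* Fix a large $n$, and put $\Phi_k(\xi)=(m_1(w_\xi^n),\dots,m_k(w_\xi^n))$ on $D_k$. By (3.4), the linear homotopy from $\Phi_k$ to

$$\xi\mapsto\big(m_1(w^n_\xi),\dots,m_{k-1}(w^n_\xi),\xi_k\big)$$

has no zeros on $\partial D_k$. For $k=1$ the latter map is the identity. For $k>1$ it differs from the identity by a map into $\mathbb R^{k-1}$. The reduction property of the Brouwer degree gives

$$\deg(\Phi_k,D_k,0)=\deg(\Phi_{k-1},D_{k-1},0)=\dots=1 .$$

Thus $\Phi_K$ has a zero, which contradicts (3.2). This proves (3.3).

For each large $n$, take $\xi$ realizing (3.3). Approximate $u_0+\varepsilon c_\xi$ in $L^2$ by $\varphi\in C_0^\infty(\Omega)$ with $\|\varphi-u_0\|_\infty\le2\varepsilon$, so closely that $\|U_n(t)\varphi-u(t)\|_\infty<\varepsilon$. A diagonal choice with $\varepsilon\to0$ proves (b).

Finally, choose $\varphi_n$ reaching $u(T)$. Every limit point of $U_n(\cdot)\varphi_n$ in $C([0,T];X)$ is a mild solution that agrees with $u$ at time $T$. This yields the last assertion. $\square$

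To verify the hypotheses of Theorem 3.4 in the class (2.5), we first show that multiple zeros occur only at exceptional times.

**Theorem 3.5.** *Let $d=1$, and let $f$ have the form (2.5) with $a,b>0$. Let $u$ be a mild solution with $u(t')\ne0$, and let $t_0>t'$. Then $u(t_0)\ne0$, and $u(t)$ is regular for all $t<t_0$ close to $t_0$. In particular, $u(t)$ is regular for all but countably many $t>t'$.*

*Proof.* We may assume that $u(t)\neq0$ on $[t',t_0)$, because the result can then be applied at a first vanishing time. Since $f$ is locally Hölder continuous, $u$ is classical up to the boundary for $t>0$.

Fix $x_0\in[0,\pi]$. For large $s$ set

$$Z(s,y)=e^{\beta s}u(t_0-e^{-s},\,x_0+e^{-s/2}y),\qquad y\in\Omega_s=e^{s/2}(\Omega-x_0).$$

Then

$$Z_s=Z_{yy}-\tfrac y2Z_y+\beta Z+g(Z)+r,\qquad|r|\le Ce^{-s}|Z| .$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega_s,e^{-y^2/4}dy)$. Functions are extended by zero when needed. We use the compactness of the embedding $H^1\subset L^2$ for this weight on $\mathbb R$. Define

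$$H=\|Z\|^2,\qquad E=\|Z_y\|^2-\beta H-\frac{2}{1+\alpha}\langle g(Z),Z\rangle,$$

$$N=\frac EH,\qquad p=\frac{1-\alpha}{1+\alpha}\,\frac{\langle g(Z),Z\rangle}{H}\ge0 .$$

With $\mu=(1-\alpha)/2$, Hölder's inequality and the definitions give

$$p\le CH^{-\mu},\qquad \frac{\|Z_y\|^2}{H}=N+\beta+2\beta p,\qquad -E\le\beta H+CH^{1-\mu}. \tag{3.5}$$

Put $Y=Z_s-r/2$. Differentiating $E$ as in [10], we obtain

$$E'=-2\langle Z_s-r,Z_s\rangle-\frac12\sum_{y\in\partial\Omega_s}|y|Z_y^2e^{-y^2/4}\le-2\|Y\|^2+Ce^{-2s}H. \tag{3.6}$$

The integrated identity is justified by smooth approximation of $u$.

Let $\eta=\langle Y,Z\rangle/H$ and $\epsilon=\langle r,Z\rangle/(2H)=O(e^{-s})$. The equation gives $N+p=\epsilon-\eta$, and therefore

$$\frac{H'}{2H}=\eta+\epsilon=-N-p+O(e^{-s}). \tag{3.7}$$

It follows that $-NH'/H=2\eta^2-2\epsilon^2+pH'/H$. With $\mathcal D=\|Y-\eta Z\|^2/H$, we arrive at

$$N'+2\mathcal D\le p\,\frac{H'}H+Ce^{-2s}\le-2pN-p^2+Ce^{-2s}. \tag{3.8}$$

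*Step 1. $H$ is bounded away from zero.* By (3.8), $N'\le Ce^{-2s}$ wherever $N\ge0$. So $N\le N_0$ for some $N_0>0$.

There is $h_0>0$ such that $p\ge4$ whenever $H\le h_0$. Otherwise there is a sequence along which $H\to0$ and $p<4$. By (3.5), the functions $Z/\sqrt H$ are then bounded in the weighted space $H^1$, and a subsequence converges in the weighted $L^2$ to a function of norm one. Since $a,b>0$, this gives $p\ge cH^{-\mu}\to\infty$, which is impossible.

Consider only $s\ge s_*$ with $s_*$ large, and decrease $h_0$ so that $H(s_*)>h_0$. Take a maximal interval on which $H<h_0$; at its left end $H=h_0$. Wherever $N\ge-1$ in this interval, (3.7) and (3.8) give

$$N'\le-p,\qquad(\log H)'\ge-Cp\ge CN' .$$

Thus $H\ge h_0e^{-C(N_0+1)}$ until the first moment when $N\le-1$, and $N\le-1$ on the rest of the interval.

On that remaining part, $H\le|E|=-E$, so (3.6) gives $(\log|E|)'\ge-Ce^{-2s}$. Hence $|E|$ is bounded below there, and by (3.5) so is $H$. The bounds do not depend on the interval. Together with (3.5) and (3.7), this shows that

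$$H\ge c>0,\qquad \|Z_y\|^2\le CH,\qquad|H'|\le CH. \tag{3.9}$$

*Step 2. There is $\ell\in[0,\beta]$ such that*

$$\int_s^{s+1}\frac{\|Z_s-\ell Z\|^2}{H}\to0\quad\text{as }s\to\infty. \tag{3.10}$$

Suppose first that $H(s_j)\to\infty$ and $N(s_j)\le-2\delta<0$ along some sequence $s_j\to\infty$. Take $j$ large. For $s\ge s_j$, as long as $N\le-\delta$ and $H\ge H(s_j)$, relations (3.5), (3.7) and (3.8) give

$$H'\ge\delta H,\qquad N'+2\mathcal D\le CH^{-\mu-1}H'+Ce^{-2s}.$$

The integral of the last expression is less than $\delta$, so both conditions persist for all $s\ge s_j$. Hence $H\to\infty$, $p\to0$, $\int^\infty\mathcal D<\infty$, and $N\to-\ell$ for some $\ell\in[\delta,\beta]$. Then $\eta\to\ell$, and (3.10) follows.

In the remaining case, $\liminf N\ge0$ along every sequence with $H\to\infty$. By (3.7), $H'\le H$ whenever $H$ is large, so $H\le Ce^s$. Now (3.6) gives $E'\le-2\|Y\|^2+Ce^{-s}$, and $E$ has a limit in $[-\infty,\infty)$.

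If the limit is finite, then $\int^\infty\|Y\|^2<\infty$. If it is $-\infty$, then $H\to\infty$ and $N\to0$, so $E(s)-E(s+1)=o(H(s))$ by (3.9). In both cases (3.10) holds with $\ell=0$.

*Step 3. Rescaled limits.* Given $\rho_j\to0$, put $s_j=-2\log\rho_j$ and

$$u_j(t,x)=\frac{u(t_0+\rho_j^2t,\,x_0+\rho_jx)}{\rho_j^{2\beta}\sqrt{H(s_j)}} .$$

These functions satisfy

$$(\partial_t-\partial_x^2)u_j=\theta_jg(u_j)+O(\rho_j^2|u_j|),\qquad\theta_j=H(s_j)^{-\mu}\le C .$$

So $|u_j|$, extended by zero, is a subsolution of $z_t=z_{xx}+C(1+z)$. By (3.9), $\int u_j(-3,x)^2e^{-x^2/12}dx\le C$. Comparison with the heat kernel representation and the Cauchy–Schwarz inequality bound $u_j$ locally uniformly for $-2\le t\le0$.

By parabolic estimates, along a subsequence $\theta_j\to\theta\ge0$, and $u_j$ converges locally uniformly, together with its $x$-derivative, to a function $\tilde u$ on $[-3/2,0]\times I$. Here $I=\mathbb R$ if $x_0\in\Omega$, and otherwise $I$ is a closed half-line with endpoint $0$. The limit solves $\tilde u_t=\tilde u_{xx}+\theta g(\tilde u)$.

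By (3.10), for $t<0$ we have $\tilde u=(-t)^\lambda\phi(x/\sqrt{-t})$ with $\lambda=\beta-\ell\ge0$. By (3.9), $\phi$ belongs to the weighted space $H^1$ and $\|\phi\|=1$. It satisfies

$$\phi''-\tfrac y2\phi'+\lambda\phi+\theta g(\phi)=0 .$$

*Step 4. Zeros of the limit.* The function

$$e=\tfrac12\phi'^2+\tfrac\lambda2\phi^2+\tfrac{\theta}{1+\alpha}\phi\, g(\phi)\ge0$$

satisfies $e'=\frac y2\phi'^2$, so $|e'|\le|y|e$. If $e$ vanishes somewhere, then $e\equiv0$ and $\phi$ is a nonzero constant. Otherwise $e\ge e(0)>0$, and $|\phi'|\ge c_1:=\sqrt{2e(0)}$ at every zero of $\phi$.

Moreover, $\phi$ has no zeros with large $|y|$. Suppose, for instance, that $y_1$ is a large positive zero with $\phi'(y_1)\ge c_1$; the other cases are similar. For $y\ge y_1$, as long as $\phi'\ge\phi+c_1$, the equation gives

$$\phi''\ge(y/2-C)\phi'>\phi' .$$

So the inequality $\phi'\ge\phi+c_1$ persists, and $\phi'\ge ce^{y^2/4-Cy}$. This contradicts $\|\phi'\|<\infty$.

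Consequently, near each point $(0,x)$ with $x\ne0$, the function $|\tilde u|$ is positive and supercaloric for $t<0$. By the strong maximum principle, $\tilde u(0,x)\ne0$. This proves $u(t_0)\neq0$. It also shows that

$$|\tilde u|+|\tilde u_x|>0\quad\text{on }([-1,0]\times I)\setminus\{(0,0)\}. \tag{3.11}$$

Suppose that $u=u_x=0$ at points $(t_j,x_j)$ with $t_j\uparrow t_0$. We may assume that $x_j\to x_0\in[0,\pi]$. Taking $\rho_j^2=t_0-t_j+|x_j-x_0|^2$ contradicts (3.11). So $u(t)$ is regular on an interval to the left of $t_0$.

Finally, each nonregular time $t>t'$ is the right endpoint of an interval of regular times. These intervals are disjoint, so there are at most countably many. $\square$

Two solutions may have a multiple zero at the same point, and there the linear theory does not apply to their difference. A small shift in time removes such coincidences.

**Theorem 3.6.** *Let $d=1$, and let $f$ have the form (2.5) with $a,b>0$. Then $f$ has the Sturm property, and any two mild solutions that agree at time $T$ coincide on $[0,T]$.*

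*Proof.* Let $u,v$ be mild solutions and $w=v-u$.

*Step 1. The linear theory at regular times.* Suppose that at each time of $[t_1,t_2]\subset(0,\infty)$ at least one of $u(t)$, $v(t)$ is regular. We show that both conclusions of Theorem 3.3 hold for $w$.

By (2.5),

$$w_t-w_{xx}=Vw,\qquad|V|\le C(|u|+|v|)^{\alpha-1}.$$

Fix $q\in(1,\beta)$. Simplicity of the zeros and compactness of $[t_1,t_2]$ show that $V(t)$ is bounded in $L^q(0,\pi)$. Extend $V$ evenly and periodically, and solve

$$\Psi_t-\Psi_{xx}=V,\qquad\Psi(t_1)=0 .$$

The heat semigroup maps $L^q$ to $C^1$ with norm $O(t^{-1/2-1/(2q)})$, and $q>1$. Hence $\Psi$ and $\Psi_x$ are bounded and Hölder continuous. The function $z=e^{-\Psi}w$ has the same signs as $w$ and solves

$$z_t-z_{xx}=2\Psi_xz_x+\Psi_x^2z .$$

By Schauder estimates it is a classical solution, so Theorem 3.3 applies to it.

*Step 2. The Sturm property.* Let $w(0)$ be regular and $t\in(0,T]$. By (2.3), there is $s\in(0,t)$ such that $w(s)$ is regular and has the patterns of $w(0)$.

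Assume first that $u(s)\ne0$ and $v(s)\neq0$. By Theorem 3.5, both solutions have at most countably many nonregular times after $s$. So for all $\tau>0$ outside a countable set, Step 1 applies on $[s,t]$ to $u$ and $v(\cdot+\tau)$. For small such $\tau$,

$$v(t+\tau)-u(t)\preceq v(s+\tau)-u(s)\preceq w(s).$$

Letting $\tau\to0$ gives $w(t)\preceq w(s)$.

By symmetry, it remains to consider $u(s)=0$. Then $v(s)=w(s)$ is regular.

Let $F$ be the primitive of $f$ with $F(0)=0$. Since $\sqrt{F(y)}/|f(y)|\to0$ as $y\to0$, the small level curves of $\frac12\vartheta'^2+F(\vartheta)$ are closed orbits of $\vartheta''+f(\vartheta)=0$ whose periods vary continuously and tend to zero. Orbits of period $\pi/m$ give regular stationary solutions $\vartheta_m$ of (2.1) with $\vartheta_m\to0$ in $C^1$. Applying Step 1 to $v$ and $\vartheta_m$, and letting $m\to\infty$, we get

$$v(t'')\preceq v(s)\quad\text{for all }t''\ge s .$$

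Let $s'$ be the last time in $[s,t]$ at which $u$ vanishes identically. If $s'=t$, we are done. Otherwise, $u$ has at most countably many nonregular times in $[s',t]$. For all $\tau>0$ outside a countable set, Step 1 gives

$$v(t+\tau)-u(t)\preceq v(s'+\tau)\preceq v(s).$$

Again we let $\tau\to0$. This proves (2.4).

*Step 3. Backward uniqueness.* Let $w(T)=0$, and let $t_1$ be the smallest time such that $w=0$ on $[t_1,T]$. Suppose that $t_1>0$. If $u(t_1)=0$, then $u$ and $v$ both vanish on $[0,t_1]$ by Theorem 3.5, contrary to the choice of $t_1$. So $u(t_1,x_1)\neq0$ for some $x_1\in\Omega$.

By Theorem 3.5, $u(t)$ is regular on some interval $[t_1-2\delta,t_1)$. By Step 1, $w(t)$ has finitely many zeros for $t\in[t_1-\delta,t_1)$, and the lengths of its patterns are bounded uniformly in these $t$. In particular, $(t_1,x_1)$ belongs to the support of $w$.

Move $(t_1,x_1)$ to the origin. Decreasing $\delta$, we have $|w_t-w_{xx}|\le C|w|$ on $R=[-\delta,0]\times[-\delta,\delta]$. This remains true for $t>0$ after extending $w$ by zero.

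Let $(t_\kappa,x_\kappa)$ maximize $|w|e^{\kappa(t-x^4)}$ over $R$. The origin belongs to the support of $w|_R$ and is the only maximum point of $t-x^4$ on $R$. Hence $(t_\kappa,x_\kappa)\to(0,0)$ as $\kappa\to\infty$. Put

$$\lambda_\kappa=4\kappa x_\kappa^3,\qquad\omega_\kappa^2=\lambda_\kappa^2+\kappa,\qquad w_\kappa(s,y)=\frac{w(t_\kappa+s/\omega_\kappa^2,\ x_\kappa+y/\omega_\kappa)}{w(t_\kappa,x_\kappa)} .$$

By maximality, locally uniformly on $\mathbb R^2$,

$$|w_\kappa(s,y)|\le\exp\Big(\frac{\lambda_\kappa}{\omega_\kappa}y-\frac{\kappa}{\omega_\kappa^2}s+o(1)\Big).$$

Along a subsequence, $\lambda_\kappa/\omega_\kappa\to\lambda$, and $w_\kappa$ converges locally uniformly to an entire caloric function $w_\infty$ with

$$w_\infty(0,0)=1,\qquad|w_\infty(s,y)|\le e^{\lambda y-(1-\lambda^2)s}.$$

The function $z(s,y)=e^{(1+\lambda^2)s-\lambda y}\,w_\infty(s,y-2\lambda s)$ is bounded by $1$ and solves $z_s=z_{yy}+z$ on $\mathbb R^2$. Its Fourier transform is therefore supported at the two points $(0,\pm1)$. Since $z$ is bounded, $z=\cos y+B\sin y$ for some constant $B$.

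Thus $w_\infty(0,\cdot)$ changes sign infinitely often. The lengths of the patterns of $w(t_\kappa)$ are then unbounded, which is a contradiction. Hence $t_1=0$. $\square$

We can now answer the question for power singularities.

**Theorem 3.7.** *Let $d=1$, and let $f$ satisfy (2.2) and (2.5) with $ab\neq0$.*

(i) *If $ab>0$, then every smoothing recovers every mild solution with datum in $X$.*

(ii) *If $ab<0$, then there is a mild solution with datum in $C_0^\infty(\Omega)$ that no smoothing recovers, even along a subsequence. This solution is nevertheless a uniform limit of networks $v_j\in W$ with $J(v_j)\to0$.*

*Proof.* For $a,b>0$, apply Theorems 3.6 and 3.4.

For $a,b<0$, the function $g$ is decreasing, so $f$ satisfies a one-sided Lipschitz condition on bounded sets. Mild solutions are then unique, and (i) follows by compactness.

If $ab<0$, we may assume that $a>0>b$, replacing $u$ by $-u$ if necessary. Then $f(s)\ge c_0|s|^\alpha$ near zero, and Theorems 3.2 and 3.1 apply. $\square$

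*Remark.* The construction in [12] assumes $u_0\in H_0^1(\Omega)$ and uses data converging in $H_0^1(\Omega)$. Part (i) holds under this requirement as well. Indeed, $U_n(\delta)\varphi_n\to u(\delta)$ in $C^1$ for each $\delta>0$, and $u(\delta)\to u_0$ in $H_0^1$. It therefore suffices to replace $\varphi_n$ by a sufficiently close $C_0^\infty$ approximation of $U_n(\delta_n)\varphi_n$, with $\delta_n\to0$ slowly.

Three questions remain open:

- Theorem 3.7 does not cover the case in which one of $a,b$ is zero and the other is positive.
- For general $f$, we do not know whether the Sturm property alone gives the recovery of whole trajectories.
- For $d\ge2$, we have no counterpart of Theorem 3.4 or of Theorem 3.7(i) with $a,b>0$.
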